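# Strong Approximation of Market Equilibrium in CES Exchange Economies with Exponents Strictly between −1 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex programs of Codenotti and Varadarajan yield, in polynomial time, prices at which a CES exchange economy with exponents in $[-1,0)$ almost clears. Such prices can be far from every equilibrium. We show how to approximate the equilibrium itself. For strongly connected economies with any mixture of exponents $\rho_i\in(-1,1)$, we compute all equilibrium prices and allocations to $k$ significant bits, in time polynomial in the input size, $k$, and $\max_i 1/(1-|\rho_i|)$. The same holds for additively separable power utilities with exponents in this range. When all exponents equal $-1$, we prove that even an additive approximation of the normalized equilibrium prices is PosSLP-hard.

## 1 Introduction

In an exchange economy, traders sell their endowments at market prices and buy the bundles they like best. An equilibrium is a price vector at which these choices are compatible. Equilibria exist under mild assumptions [2], but they are usually irrational, so an algorithm has to approximate them.

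Etessami and Yannakakis [10] distinguish two ways of doing so. A *weak* approximation is a price vector at which the equilibrium conditions almost hold. A *strong* approximation is a price vector close to an exact equilibrium. The second is what one needs in order to predict a price, and it can be much harder to obtain.

**CES utility functions.** A function with constant elasticity of substitution (CES) has the form $(\sum_j\alpha_jx_j^\rho)^{1/\rho}$ with $\rho<1$. For $\rho=0$ it is read as the Cobb-Douglas function $\prod_jx_j^{\alpha_j}$. Goods are gross substitutes when $\rho>0$ and complements when $\rho<0$.

Codenotti and Varadarajan [7] (see also [6]) described the equilibria by one convex program when all exponents lie in $[-1,0)$, and by another when all lie in $(0,1)$. Their algorithms find weak approximations in time polynomial in the number of bits of accuracy.

With complements, this guarantee says little about the equilibrium. For every $\rho<0$, prices can be doubly exponentially small [5, Example 2.1]. Moreover, the largest prices can be determined by trade in the cheapest goods. Section 2.3 gives, for each $\rho\in[-1,0)$, economies in which a price ratio is wrong by a factor of two although the clearing error is doubly exponentially small. Solving the convex program to polynomially many bits therefore need not reveal the first bit of the answer.

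**Our Results.** We classify the complexity of strong approximation on the range of exponents treated in [7].

1. Consider a strongly connected CES economy with exponents $\rho_i\in(-1,1)$, possibly of both signs. We compute the *logarithms* of its equilibrium prices and positive allocations to within $2^{-k}$ (Theorem 2). The time is polynomial in the input size, $k$, and $\kappa=\max_i1/(1-|\rho_i|)$. It is thus polynomial when the exponents are fixed, or are written in unary as in [5].
2. When all $\rho_i=-1$, approximating the normalized equilibrium prices of $n$ goods to within $1/(3n)$ is PosSLP-hard (Theorem 3). At this one exponent, the weak guarantee of [7] cannot be made strong unless PosSLP is in P.
3. The algorithm extends to additively separable concave (ASC) power utilities with a separate exponent in $(-1,1)$ for each trader and good (Theorem 4). The ASC functions of [7] have positive exponents only.

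PosSLP asks whether a straight-line program over $+,-,\times$ and the constant $1$ computes a positive integer [1]. The sum of square roots problem reduces to it, and no polynomial time algorithm for it is known.

To our knowledge, no polynomial time strong approximation was known for any fixed $\rho\in(-1,0)$. The main obstacle is that even the logarithms of the prices may be exponentially large. A method that changes log-prices by a polynomial amount per step is then too slow. We alternate steps of that kind with long steps, which are computed from a discounted max-min equation on clusters of heavy trade. The number of rounds is at most the number of nonzero endowments and utility coefficients.

**The Model.** There are $m$ traders and $n$ goods. Trader $i$ has an endowment $w_i\in\mathbf R^n_+$ and a utility function $U_i$ with coefficients $\alpha_{ij}\ge0$. She *wants* good $j$ if $\alpha_{ij}>0$. All data are rational.

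A nonzero vector $\pi\in\mathbf R^n_+$ is an equilibrium if there are bundles $x_i$, each maximizing $U_i$ subject to $\pi\cdot x_i\le\pi\cdot w_i$, with $\sum_ix_i\le\sum_iw_i$. It is *normalized* if $\sum_j\pi_j=1$.

The *economy graph* has the goods and the traders as vertices. It has an arc $j\to i$ when $w_{ij}>0$ and an arc $i\to j$ when $\alpha_{ij}>0$. As in [5], we assume that it is strongly connected. Existence and computation for general CES economies reduce to the strongly connected components [6].

Under this assumption all equilibrium prices are positive. Indeed, a trader with positive income has no optimal bundle if she wants a free good, so positivity spreads along the arcs. Budgets are exhausted, and hence all markets clear exactly.

**Related Results.** Exact equilibria can be found in polynomial time for Cobb-Douglas [8] and linear [14, 11] utilities, where they are rational. Weak approximations under gross substitutability are computed in [3]. Chen, Paparas and Yannakakis [5] formulated the strong approximation problem for CES economies and placed it in FIXP. They also proved that weak approximation is PPAD-hard for each fixed rational $\rho<-1$, where equilibria may be disconnected [12]. Cao and Wang [4] prove geometric convergence of a price iteration in relative error. They need a common exponent, strictly positive taste coefficients, and a condition relating the exponent to the dispersion of tastes and endowments.

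We use several known ideas.

- The multipliers in Lemma 1 are those of [7]. The square roots of prices in Lemma 2 are the variables of [7] at $\rho=-1$.
- Contracting heavy cycles level by level is how Schneider and Schneider max-balance a graph [18]. Nested sets that may be dissolved again recall Edmonds' blossoms [9].
- Counting arcs that are settled for good follows Tardos [21].
- The long step solves a Shapley equation [19], and the short step applies the ellipsoid method to a monotone map, as in [15].
- The hardness proof combines repeated squaring and amplification [10], comparison of circuits built from sums and squares [20], and the simulation of squaring by a curved function of tiny arguments [17].

**Organization.** Section 2 turns the equilibrium conditions into a flow problem, and then gives the algorithm, the hardness result, and the example mentioned above. Section 3 treats ASC functions, and Section 4 concludes. The proofs of Lemmas 3–8 are in the Appendix.

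## 2 Exchange Economies with CES Utility Functions

Let trader $i$ have exponent $\rho_i$, and put $\sigma_i=1/(1-\rho_i)$. We begin with the standard description of her demand [7, Corollary 1].

**Lemma 1.** *At positive prices, $x_i$ is the demand of trader $i$ if and only if $\pi\cdot x_i=\pi\cdot w_i$ and there is $\beta_i>0$ with $x_{ij}=(\alpha_{ij}\beta_i/\pi_j)^{\sigma_i}$ for all $j$.*

*Proof.* The preferences are also represented by the concave function $\sum_j\alpha_{ij}x_j^{\rho_i}/\rho_i$, or by $\sum_j\alpha_{ij}\ln x_j$ if $\rho_i=0$. The stated conditions are its Kuhn-Tucker conditions, with multiplier $1/\beta_i$. ∎

So money $w_{ij}\pi_j$ flows along the arc $j\to i$, and money $\alpha_{ij}^{\sigma_i}\beta_i^{\sigma_i}\pi_j^{1-\sigma_i}$ flows along $i\to j$. Equilibrium means that money is conserved at every vertex. We study this condition in a general form.

A *network* is a strongly connected directed graph $(V,E)$ with $|V|\ge2$ and no loops. Parallel arcs are allowed. Each arc $a=(u,v)$ has a real *constant* $\gamma_a$ and an *exponent* $\rho_a\in(-1,1)$. Put $\sigma_a=1/(1-\rho_a)$, and for $y\in\mathbf R^V$ let

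$$\langle y\rangle_a=\sigma_ay_u+(1-\sigma_a)y_v=\frac{y_u+y_v}2+\Big(\sigma_a-\frac12\Big)(y_u-y_v).\tag{1}$$

The *level* of $a$ is $\ell_a(y)=\gamma_a+\langle y\rangle_a$, and its flow is $f_a(y)=e^{\ell_a(y)}$.

For a flow $f$, let $\partial f(v)$ be the outflow minus the inflow at $v$. The *imbalance* of $f$ is $\sum_v|\partial f(v)|$, and $f$ is a *circulation* if this is zero. We call $y$ a *solution* if $f(y)$ is a circulation. Adding a number to all coordinates of $y$ adds the same number to all levels.

An economy with all $\rho_i\in(-1,1)$ gives a network. The arc $j\to i$ gets constant $\ln w_{ij}$ and exponent $0$. The arc $i\to j$ gets constant $\sigma_i\ln\alpha_{ij}$ and exponent $\rho_i$. By Lemma 1, the solutions are exactly the vectors $(\ln\pi,\ln\beta)$ of equilibria.

Let $M=|E|$, and let $q$ be the least integer with $q\ge3M$ and $q\ge2/(1-|\rho_a|)$ for all $a$. Then $q\ge6$, and

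$$|\rho_a|\le1-\frac2q,\qquad \sigma_a\le\frac q2,\qquad 2\sigma_a-1\ge\frac1q,\qquad|\langle y\rangle_a|\le q\|y\|.\tag{2}$$

Here $\|\cdot\|$ is the maximum norm.

**Lemma 2.** *Let $g$ be a positive flow on any directed graph whose exponents satisfy (2). Let $h\in\mathbf R^V$ and $f_a=g_ae^{\langle h\rangle_a}$. Put*
$$\mathcal E=-\sum_v\big(e^{h_v/2}\,\partial g(v)+e^{-h_v/2}\,\partial f(v)\big).$$
*Then*
$$q\,\mathcal E\ge\sum_{a=(u,v)}g_a\big(e^{h_u/4}-e^{h_v/4}\big)^2\quad\text{and}\quad q\,\mathcal E\ge\sum_{a=(u,v)}f_a\big(e^{-h_u/4}-e^{-h_v/4}\big)^2.$$

*Proof.* With $s_v=e^{h_v/2}$ we have $f_a=g_as_us_v(s_u/s_v)^{2\sigma_a-1}$. Collecting terms by arcs gives
$$\mathcal E=\sum_{a=(u,v)}g_a(s_u-s_v)\big((s_u/s_v)^{2\sigma_a-1}-1\big).$$
The last two factors have the same sign. Let $t=\min(s_u,s_v)/\max(s_u,s_v)$. The last factor has absolute value at least $1-t^{1/q}\ge(1-t)/q$. Also $|s_u-s_v|(1-t)\ge(\sqrt{s_u}-\sqrt{s_v})^2$. This proves the first inequality. The second follows by exchanging $f$ with $g$ and $h$ with $-h$. ∎

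The next lemma says that the problem is well conditioned in logarithmic coordinates, however widely the flows differ in size. Fix a vertex $v_0$ and put $K=q^{5q}$.

**Lemma 3.** *A network with at most $q$ arcs whose exponents satisfy (2) has exactly one solution $y^*$ with $y^*_{v_0}=0$. Replacing $\gamma$ by $\gamma+\delta$ moves $y^*$ by at most $K\|\delta\|$.*

### 2.1 CES functions with $-1<\rho<1$

Suppose that the network has rational data, and that we want $y^*$ to within $2^{-k}$. Set
$$\eta_0=\frac{2^{-k}}{20q^2K},\qquad T=8q^2G,$$
where $G=O(k+q\log q)$ is an integer with $qe^{2-G}\le\eta_0$. In particular $G\ge5q\ln q$.

A vector $y$ is *$\eta$-admissible* if the flow $f(y)$ has imbalance at most $1$ after each level is changed by at most $\eta$. Moving such a vector by at most $\eta_0/q$ leaves it $(\eta+\eta_0)$-admissible, so we can round. All tolerances below, in hypotheses and in conclusions, are assumed to be at most $5q\eta_0$. Thus $K\eta\le1/(4q)$.

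The algorithm keeps $y$ admissible and makes the flows grow, until an imbalance of $1$ is negligible. We measure progress by the *lag*
$$D(y)=\max_v\,(y^*_v-y_v).$$
The lag and the true levels $\ell^*_a=\ell_a(y^*)$ appear only in the analysis.

**Gaps and blocks.** For $W\ge G$, a number $\theta\ge W$ is a *$W$-gap* for $y$ if no level $\ell_a(y)$ lies in $(\theta-W,\theta)$. A *gap* is a $G$-gap, and every $W$-gap is a gap. There are only $M$ levels, so for each $t\ge0$ one of $t+W,\dots,t+(M+1)W$ is a $W$-gap.

Given a gap $\theta$, an arc is *heavy* if its level is at least $\theta$. The *$\theta$-blocks* are the connected components of the graph of heavy arcs, with directions ignored.

Let $\mathcal L(y)$ consist of all singletons and all $\theta$-blocks, for all gaps $\theta$. Any two members are nested or disjoint. The family is found by sorting the levels.

**Lemma 4.** *Let $y$ be $\eta$-admissible, $\theta$ a gap, and $B$ a $\theta$-block. The heavy arcs make $B$ strongly connected. The restriction of $f(y)$ to the arcs inside $B$ becomes a circulation after each level is changed by at most $\eta+\eta_0$.*

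If $V\in\mathcal L(y)$, Lemmas 3 and 4 show that $y-y_{v_0}\mathbf 1$ is within $K(\eta+\eta_0)\le2^{-k}$ of $y^*$. This is the stopping rule.

Before that point, $y$ may be very far from $y^*$. The following lemma gives the control that we do have.

**Lemma 5.** *Let $y$ be $\eta$-admissible, $D=D(y)$, and $h=y-y^*+D\mathbf 1\ge0$. Let $u$ and $v$ be joined by a path, with directions ignored.*

*(i) If $\ell^*_a\ge\lambda$ on all arcs of the path, then $h_v\le\max\{h_u,\,2(D-\lambda)\}+G$.*

*(ii) If $\ell_a(y)\ge h_u+G$ on all arcs of the path, then $|h_v-h_u|\le4$.*

**The long step.** Suppose $V\notin\mathcal L(y)$, so that every member of $\mathcal L(y)$ has an outgoing arc. For $d\in\mathbf R^V$ define

$$t_B(d)=\min_{a=(u,v):\ u\in B,\ v\notin B}\Big(\rho_ad_v-\frac{\ell_a(y)}{\sigma_a}\Big),\qquad \Gamma(d)_u=\max_{B\in\mathcal L(y):\ u\in B}t_B(d).\tag{3}$$

If the vertices outside $B$ move by $d$, then $t_B(d)$ is the largest common move of the vertices of $B$ that keeps its outgoing arcs at level at most $0$. The maximum lets each vertex follow whichever of its blocks can move highest. Thus a block may split, and no contraction is permanent.

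By (2), $\Gamma$ is a contraction with factor $1-2/q$. Let $d$ be its fixed point, and put
$$y'=y+d-2qG\,\mathbf 1 .$$

**Lemma 6.** *If $y$ is $\eta$-admissible, then $y'$ is $(\eta+\eta_0)$-admissible.*

**Lemma 7.** *If $y$ is $\eta$-admissible, then there is an arc $a$ with*
$$\ell^*_a\le D(y)+3qG\qquad\text{and}\qquad D(y')\le\ell^*_a+7q^2G.$$

So one long step brings the lag down to the next true level, up to a polynomial error, however far away that level is.

**The short step.** It remains to carry the lag past that level.

**Lemma 8.** *Given a rational $\eta$-admissible $y$, one can compute an $(\eta+3\eta_0)$-admissible $y''$ with $D(y'')\le D(y)-T+2G$ and $\|y''-y\|\le3T$. The time is polynomial in $q$, $k$, and the encoding lengths of $y$ and the network.*

**The algorithm.**

1. Set every coordinate of $y$ to $-\lceil\max_a\gamma_a\rceil-G$.
2. If $V\in\mathcal L(y)$, return $y-y_{v_0}\mathbf 1$.
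3. Replace $y$ by an approximation of $y'$ with error at most $\eta_0/q$.
4. Apply Lemma 8, replace $y$ by $y''$, and go to step 2.

All vectors are rounded to a fixed binary grid of mesh $\Theta(\eta_0/q)$, within the errors allowed in steps 3 and 4.

The initial vector is $0$-admissible, and each round adds at most $5\eta_0$ to the tolerance. To count the rounds, let
$$S(y)=\{b\in E:\ \ell^*_b>D(y)+3qG\}.$$
Consider a round that starts at $y$ and ends at $y''$, and let $a$ be the arc of Lemma 7. Then $a\notin S(y)$, while
$$D(y'')\le\ell^*_a+7q^2G+1-T+2G<\ell^*_a-3qG.$$
Hence $S(y'')$ contains every arc whose true level is at least $\ell_a^*$. It therefore contains both $S(y)$ and $a$.

After $M$ rounds we would have $S(y)=E$, and by Lemma 7 the stopping rule must then apply. So there are at most $M$ rounds, and the tolerances stay below $5q\eta_0$ as assumed.

The numbers also remain short. If $\lambda=\max_a|\ell_a(y)|$, then $\|\Gamma(0)\|\le2\lambda$, and so $\|d\|\le q\lambda$. A round thus increases $\lambda$ to at most $(1+q^2)\lambda+O(qT)$. Over $M$ rounds, $\log(2+\lambda)$ and the encoding length of $y$ stay polynomial. Step 3 needs $O(q\log(2+q\lambda/\eta_0))$ iterations of $\Gamma$. We have proved the following.

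**Theorem 1.** *For a network with rational data, a vector within $2^{-k}$ of $y^*$ can be computed in time polynomial in the encoding length, $k$, and $\max_a1/(1-|\rho_a|)$.*

The constants of an economy are logarithms of rationals. By Lemma 3, we may round them to polynomially many bits. From $y$ we read off $\ln\pi_j=y_j$ and $\ln x_{ij}=\sigma_i(\ln\alpha_{ij}+y_i-y_j)$. To normalize, we subtract the largest log-price, and then the logarithm of the resulting sum of prices, which lies in $[1,n]$. These operations cost $O(\log q)$ bits of precision.

**Theorem 2.** *Consider a strongly connected CES economy with all $\rho_i\in(-1,1)$, and let $\kappa=\max_i1/(1-|\rho_i|)$. It has a unique normalized equilibrium $\pi^*$, with a unique allocation $x^*$. A deterministic algorithm computes every $\ln\pi^*_j$, and every $\ln x^*_{ij}$ with $\alpha_{ij}>0$, to within $2^{-k}$. The remaining $x^*_{ij}$ are zero. The running time is polynomial in the input size, $k$, and $\kappa$.*

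### 2.2 CES functions with $\rho=-1$

At $\rho=-1$ the inequality $2\sigma_a-1\ge1/q$ fails. We show that the prices can then reveal the sign of an integer $N$ given by a straight-line program. Replacing $N$ by $2N-1$, we may assume $N\ne0$. Let the program have $t\ge1$ steps, and put $U=18^{2^t}$.

**A circuit of sums and squares.** Represent an integer by a pair $b=(b^+,b^-)$ of positive numbers with that difference. Negation swaps the entries, and addition is entrywise. The product of $b$ and $c$ is represented by
$$b\odot c=\Big(\tfrac12\big[(b^++c^+)^2+(b^-+c^-)^2\big],\ \tfrac12\big[(b^++c^-)^2+(b^-+c^+)^2\big]\Big).$$

Stage $0$ holds the pair $(2,1)$, which represents $1$. Stage $l$ holds pairs for $1$ and for the first $l$ results of the program. To pass to the next stage, multiply each old pair by the current pair for $1$, and form the pair for the next result. If that result is a sum or a difference, multiply it by the pair for $1$ as well.

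Each new entry is half the sum of two squares, each the square of a sum of at most three old entries. By induction the entries of stage $l$ are at most $18^{2^l}/9$, and all wires of the circuit are at most $U$. The final pair $(P_0,Q_0)$ has $P_0-Q_0=N$.

For $b>0$, let $\psi(b)$ be the positive root $c$ of $c+\sqrt c=b$. Since $\sqrt c=b/(1+\sqrt c)$, we have
$$b^2e^{-2b}\le\psi(b)\le b^2.$$
Starting from the constant $1$, halve it and apply $\psi$ a total of $t+7$ times. This gives a number $\varepsilon\le U^{-25}$. Now run the circuit on $(2\varepsilon,\varepsilon)$, with every squaring replaced by $\psi$. Call the output $(P,Q)$.

With exact squares, stage $l$ would be scaled by $\varepsilon^{2^l}$, and all wires would be at most $U\varepsilon$. Using $\psi$ only decreases the wires. In each stage the logarithmic loss at most doubles and then grows by $2U\varepsilon$, so it ends at most $2^{t+1}U\varepsilon\le U^2\varepsilon$. Therefore

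$$P,Q\le U\varepsilon^2,\qquad N>0\ \Rightarrow\ \ln\frac PQ\ge\frac1{3U},\qquad N<0\ \Rightarrow\ \ln\frac QP\ge\frac1{3U}.\tag{4}$$

**The economy.** Make a good for each wire of the whole circuit, from the constant $1$ onward. Call the good for the constant $1$ the *hub*. Let $W_c$ denote the total supply of good $c$. Introduce the following traders, all with exponent $-1$ and with coefficient $1$ on each good they want.

- For a linear gate $c=\sum_b\lambda_bb$, a trader owns $W_c\lambda_b$ units of each $b$ and wants only $c$.
- For a gate $c=\psi(b)$, a trader owns $W_c$ units of $b$ and wants $c$ and the hub.
- For each good other than the hub, a trader owns one unit of it and wants only the hub.

Take two copies of this system, with hubs $X$ and $Z$. Add goods $X'$ and $Z'$ and six more traders, each owning one unit of one good:

| Owns | Wants |
|---|---|
| $\varepsilon$ in the copy of $X$ | $X'$ |
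| $X'$ | $X$ |
| $P$ in the copy of $X$ | $X$ and $Z'$ |
| $\varepsilon$ in the copy of $Z$ | $Z'$ |
| $Z'$ | $Z$ |
| $Q$ in the copy of $Z$ | $Z$ and $X'$ |

The supplies $W_c$ are computed backward through each circuit and have polynomially many bits. The economy is strongly connected. It has an equilibrium by Maxfield's theorem, which requires strong connectivity and continuous, quasi-concave, locally non-satiated utilities ([16]; see [5, Theorem 3]).

Fix any equilibrium. By Lemma 1, each trader divides her income among the goods she wants in proportion to the square roots of their prices. Measure the prices of each copy in units of its hub. Clearing the market for $c$ gives $\pi_c=\sum_b\lambda_b\pi_b$ at a linear gate. At a $\psi$ gate it gives $\pi_c=\pi_b\sqrt{\pi_c}/(1+\sqrt{\pi_c})$, that is, $\pi_c=\psi(\pi_b)$. So each price equals the value of its wire times the price of its hub.

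Let $x,z,x',z'$ be the prices of $X,Z,X',Z'$. The same amount of money $\phi$ crosses between the two halves in each direction. Hence
$$\phi=\frac{Px\sqrt{z'}}{\sqrt x+\sqrt{z'}}=\frac{Qz\sqrt{x'}}{\sqrt z+\sqrt{x'}},\qquad x'=\varepsilon x+\phi,\qquad z'=\varepsilon z+\phi .$$
Using $\phi\le Px$, we obtain
$$\frac PQ=\sqrt{\frac{x'/x}{z'/z}}\cdot\frac{1+\sqrt{z'/x}}{1+\sqrt{x'/z}}\le\sqrt{1+\frac P\varepsilon}\,\Big(1+\sqrt{\frac{\varepsilon z}x+P}\Big).$$

If $z\le Ux$, this gives $\ln(P/Q)\le U\varepsilon/2+\sqrt{2U\varepsilon}<1/(3U)$. By (4), $N>0$ therefore forces $z>Ux$. Symmetrically, $N<0$ forces $x>Uz$.

No price exceeds $\max(x,z)$, so after normalization the dearer hub costs at least $1/n$. Since $U\ge324$, prices that are accurate to within $1/(3n)$ show which hub is dearer.

**Theorem 3.** *For strongly connected CES economies with $n$ goods and all $\rho_i=-1$, it is PosSLP-hard to compute a vector within $1/(3n)$, in every coordinate, of some normalized equilibrium. This holds even if each trader wants at most two goods.*

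### 2.3 CES exchange economies with misleading approximate equilibria

Fix a common exponent $\rho\in[-1,0)$, and let $\sigma=1/(1-\rho)$. The $\psi$ gate above now enforces $c+c^\sigma=b$, so $c\le b^{1-\rho}$. A hub, a halving gate, and a chain of $t$ such gates produce a wire of value $\varepsilon\le2^{-(1-\rho)^t}$.

Take two copies of this chain. In each, give one extra unit of the last good to a trader who wants only the other hub. At equilibrium the two cross flows agree, so the hubs have equal prices.

Now give the hubs prices $1$ and $2$, and price every other good at its wire value times the price of its hub. All markets except those of the hubs clear exactly, and these two clear to within a fraction $2\varepsilon$ of their supply. For fixed $\rho$, the error is doubly exponentially small in $t$. Thus Theorem 2 does not follow from running a weak approximation algorithm with polynomially many bits of accuracy.

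## 3 Exchange Economies with ASC Utility Functions

Theorem 1 allows a different exponent on every arc. Let
$$U_i(x)=\sum_{j:\ \alpha_{ij}>0}\alpha_{ij}\,\frac{x_j^{\rho_{ij}}}{\rho_{ij}},\qquad-1<\rho_{ij}<1,\tag{5}$$
where a term with $\rho_{ij}=0$ is read as $\alpha_{ij}\ln x_j$. After rescaling the coefficients, the ASC functions of [7] are the case in which all $\rho_{ij}>0$.

The Kuhn-Tucker conditions give $x_{ij}=(\alpha_{ij}\beta_i/\pi_j)^{\sigma_{ij}}$, where $\sigma_{ij}=1/(1-\rho_{ij})$, together with the budget equation. The equilibria are thus the solutions of the network in which $i\to j$ has constant $\sigma_{ij}\ln\alpha_{ij}$ and exponent $\rho_{ij}$. The derivation of Theorem 2 applies unchanged.

**Theorem 4.** *The conclusions of Theorem 2 hold for strongly connected economies with utilities (5), with $\kappa=\max_{i,j}1/(1-|\rho_{ij}|)$.*

## 4 Conclusions

For a fixed common rational exponent $\rho<1$, CES economies fall into three cases. Above $-1$, the equilibrium can be computed to any relative precision in polynomial time. At $-1$, weak approximation takes polynomial time [7], but strong approximation is PosSLP-hard. Below $-1$, weak approximation is already PPAD-hard [5].

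We do not know whether a PosSLP oracle suffices at $\rho=-1$. We also leave open whether the dependence on $\kappa$ can be made polylogarithmic, and whether linear traders can be admitted alongside those of Theorem 2.

## Appendix

### Proof of Lemma 3

For two solutions, Lemma 2 applies with $\mathcal E=0$, so their difference is constant. This proves uniqueness.

Next we bound the derivative at a solution. Let $g$ be its circulation. Differentiating the conservation equations in a direction $\delta$ of the constants gives the following linear system for the derivative $x$ of the solution:
$$\sum_{c=(u,v)}g_c\,(z_u-z_v)\big(\langle x\rangle_c+\delta_c\big)=0\quad\text{for all }z.\tag{6}$$
Both $x$ and $z$ are taken to vanish at $v_0$.

Choose a spanning tree of maximum $g$-weight, with directions ignored. For a tree arc $a$, let $\chi_a$ be the indicator of the side of its fundamental cut that does not contain $v_0$. These $\nu=|V|-1<q$ vectors form a basis. Writing $x=\sum_a\xi_a\chi_a$ and taking $z=\chi_a$ turns (6) into $J\xi=r$.

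Every arc crossing the cut of $a$ has flow at most $g_a$. Hence
$$|J_{ab}|\le q^2g_a,\qquad|r_a|\le qg_a\|\delta\|.$$
Since $g$ is a circulation, $\sum_cg_c(x_u^2-x_v^2)=0$. So (1) and (2) give, for every $\xi$,
$$\xi^{\mathsf T}J\xi=\sum_{c=(u,v)}g_c\Big(\sigma_c-\frac12\Big)(x_u-x_v)^2\ge\frac1{2q}\sum_{a\text{ in the tree}}g_a\xi_a^2 .$$

Let $\Delta=\operatorname{diag}(g_a)$. All singular values of $\Delta^{-1/2}J\Delta^{-1/2}$ are at least $1/(2q)$. The matrix $\Delta^{-1}J$ has the same determinant, and its entries are at most $q^2$ in absolute value. Thus $J$ is nonsingular, and Cramer's rule gives
$$\|x\|\le\nu\,\|\xi\|\le\nu\cdot\nu!\,(2q^3)^\nu\|\delta\|\le K\|\delta\|.$$

By strong connectivity there is a positive circulation. If its logarithms are taken as the constants, then $y=0$ is a solution. Move the constants from there along a segment. The implicit function theorem continues the solution locally, and the derivative bound lets it pass to limits. So a solution exists for all constants. Integrating the derivative bound proves the last assertion. ∎

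### Proof of Lemma 4

Let $\tilde f$ be the perturbed flow of imbalance at most $1$. Heavy arcs carry at least $e^{\theta-1}$, and the other arcs at most $e^{\theta-G+1}$. All heavy arcs that meet $B$ lie inside $B$.

Restrict $\tilde f$ to any set of arcs inside $B$ that includes the heavy ones. The restriction has imbalance at most
$$1+2Me^{\theta-G+1}\le qe^{\theta-G+1}\le\eta_0e^{\theta-1}.\tag{7}$$

If the heavy arcs did not make $B$ strongly connected, some subset of $B$ would be entered by a heavy arc and left by none. The restriction to the heavy arcs would then have imbalance at least $e^{\theta-1}$, contrary to (7).

Now restrict to all arcs inside $B$, and cancel the imbalance by sending flow along simple directed paths of heavy arcs. By (7), the flow on each such arc grows by a factor of at most $1+\eta_0$. ∎

### Proof of Lemma 5

Let $\delta$ be the change of levels that witnesses admissibility, and put $\tilde f_a=f_a(y)e^{\delta_a}$. Let $\tilde y$ be the solution for the constants $\gamma+\delta$, with levels $\tilde\ell_a$. Define $\tilde D$ and $\tilde h$ from $\tilde y$ as $D$ and $h$ were defined from $y^*$. Lemma 3 gives $\|\tilde y-y^*\|\le1/(4q)$. Hence $\tilde D$, $\tilde h$, and $\tilde\ell$ are within $1/2$ of $D$, $h$, and $\ell^*$.

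The flow $g_a=e^{\tilde\ell_a-\tilde D}$ is a circulation, and $\tilde f_a=g_ae^{\langle\tilde h\rangle_a}$. Since $\tilde h\ge0$ and $\tilde f$ has imbalance at most $1$, Lemma 2 applies with $\mathcal E\le1$. We may assume that the path is simple, so that it has fewer than $q$ arcs.

(i) On the path, $g_a\ge e^{\lambda-D-1}$. The first inequality of Lemma 2 gives
$$e^{\tilde h_v/4}\le e^{\tilde h_u/4}+q^{3/2}e^{(D-\lambda+1)/2}\le q^2\exp\Big(\tfrac14\max\{\tilde h_u,\,2(D-\lambda)\}\Big).$$
The claim follows because $8\ln q+1\le G$.

(ii) On the path, $\tilde f_a\ge e^{h_u+G-1}$. The second inequality of Lemma 2 gives
$$\big|e^{-\tilde h_v/4}-e^{-\tilde h_u/4}\big|\le q^{3/2}e^{-(h_u+G-1)/2}\le\tfrac12e^{-\tilde h_u/4}.$$
So $|\tilde h_v-\tilde h_u|\le4\ln2<3$, and $|h_v-h_u|\le4$. ∎

### Proof of Lemma 6

For each vertex $u$, let $B_u$ attain the maximum in (3), so that $d_u=t_{B_u}(d)$. Every $v\in B_u$ has $d_v=\Gamma(d)_v\ge t_{B_u}(d)=d_u$. If $a=(u,v)$ leaves $B_u$, then $d_u\le\rho_ad_v-\ell_a(y)/\sigma_a$, which says that $\ell_a(y+d)\le0$. Therefore

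$$a=(u,v),\ \ \ell_a(y+d)>0\quad\Longrightarrow\quad v\in B_u\ \text{ and }\ d_v\ge d_u.\tag{8}$$

We claim that *an arc $a=(u,v)$ with $\ell_a(y+d)>qG$ lies inside a member of $\mathcal L(y)$ on which $d$ is constant.*

By (8), $B_u$ contains $v$, so it is a $\theta_1$-block for some gap $\theta_1$. If $\theta_1\ge\ell_a(y)-(M+1)G$, put $\theta=\theta_1$. Otherwise choose a gap $\theta$ in $[\ell_a(y)-MG,\ \ell_a(y)]$, which then exceeds $\theta_1$. In both cases $\theta\ge\ell_a(y)-qG$, and a $\theta$-block $B\subseteq B_u$ contains $u$ and $v$.

Suppose that $d$ is not constant on $B$. By Lemma 4 there is a heavy arc $b=(u',v')$ inside $B$ with $d_{u'}=\max_Bd>d_{v'}$. We have $d_{u'}\ge d_v$ and $d_{v'}\ge d_u$. Applying (1) to $b$, and then to $a$, where $d_u\le d_v$, gives
$$\ell_b(y+d)\ge\theta+\frac{d_{u'}+d_{v'}}2\ge\ell_a(y)-qG+\frac{d_u+d_v}2\ge\ell_a(y+d)-qG>0.$$
This contradicts (8) for $b$, and proves the claim.

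The maximal members of $\mathcal L(y)$ on which $d$ is constant partition $V$. Inside each part, $f(y+d)$ is a multiple of $f(y)$. By Lemma 4, it becomes a circulation there after the levels are changed by at most $\eta+\eta_0$.

By the claim, each arc between different parts carries at most $e^{qG}$. The total imbalance is then at most $2Me^{qG}\le e^{2qG}$. Subtracting $2qG$ from all coordinates reduces it to at most $1$. ∎

### Proof of Lemma 7

Let $D,h$ and $D',h'$ be the quantities of Lemma 5 for $y$ and for $y'$. Lemma 5 applies to $y'$ by Lemma 6. We have

$$\ell_b(y)=\ell^*_b-D+\langle h\rangle_b\ \text{ for all }b,\qquad d=h'-h+(D-D'+2qG)\mathbf 1.\tag{9}$$

Choose a vertex $r$ with $h'_r=0$, and a gap $\theta\in[h_r+G,\ h_r+qG]$ for $y$. Let $B$ be the $\theta$-block containing $r$. By Lemma 5(ii), $h$ is within $4$ of $h_r$ on $B$.

Since $B\in\mathcal L(y)$, we have $d_r\ge t_B(d)$. So some arc $a=(u,v)$ leaving $B$ satisfies
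$$\ell_a(y)+\sigma_ad_r+(1-\sigma_a)d_v\ge0 .$$
Substituting (9), and using $\sigma_a(h_u-h_r)\le2q\le qG$, gives

$$D'-\ell^*_a\le(1-\sigma_a)h'_v+3qG.\tag{10}$$

We show that $a$ has both required properties.

*First inequality.* We may assume $\ell^*_a>D$. Lemma 5(i), applied to $a$ in both directions, gives $|h_v-h_u|\le G$. Thus $h_u$ and $h_v$ are within $2G$ of $h_r$, and $\langle h\rangle_a\ge h_r-2qG$. Since $a$ leaves $B$, it has $\ell_a(y)<\theta\le h_r+qG$. Now (9) gives $\ell^*_a\le D+3qG$.

*Second inequality.* For a heavy arc $b$ inside $B$, (9) gives
$$\ell^*_b\ge(h_r+G)+D-(h_r+4q)\ge D\ge\ell^*_a-3qG .$$
Hence $r$ and $v$ are joined by a path whose true levels are all at least $\ell^*_a-3qG$.

Put $Z=D'-\ell^*_a$. We may assume $Z\ge0$. Lemma 5(i) for $y'$, with $h'_r=0$, yields $h'_v\le2Z+7qG$. By (2), $1-\sigma_a\le(1-1/q)/2$. Since $h'_v\ge0$, inequality (10) implies
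$$Z\le\Big(1-\frac1q\Big)Z+7qG,$$
that is, $Z\le7q^2G$. ∎

### Proof of Lemma 8

**An auxiliary network.** Put $W=G+3qT$, and choose a $W$-gap $\theta\le qW$. Contract each $\theta$-block to a vertex, and let $p$ be the number of blocks. Keep the arcs between different blocks, with their exponents and with constants $\ell_a(y)\le\theta-W$.

Add a vertex $o$. For each block $B$, add an arc $o\to B$ with constant $0$ and an arc $B\to o$ with constant $-T$, both with exponent $0$. This network has at most $3M\le q$ arcs. By Lemma 3 it has a solution $z$ with $z_o=0$. Writing $\bar f$ for the flow on the arcs between blocks, we have

$$\partial\bar f(B)=1-e^{z_B-T}\ \text{ for all }B,\qquad\sum_Be^{z_B-T}=p.\tag{11}$$

In particular $z_B\le T+\ln q$.

For a lower bound, perturb the constants of the arcs between blocks by the changes that witness the admissibility of $y$. The new solution $\tilde z$ also satisfies (11), with its own flow, and $\|\tilde z-z\|\le1$.

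Apply Lemma 2 on the arcs between blocks. Take $h=\tilde z$, and let $g$ be the perturbed flow at $y$, whose imbalance after contraction is at most $1$. With $s_B=e^{\tilde z_B/2}$, the inequality $\mathcal E\ge0$ gives
$$\sum_B\frac1{s_B}\le\max_Bs_B+e^{-T}\sum_Bs_B\le2\sqrt{qe^T}.$$
It follows that $\|z\|\le T+\ln q+3\le2T$.

Extend $z$ to $V$ by making it constant on each block. The output $y''$ will approximate $y+z-G\mathbf 1$ to within $\eta_0/q$.

**Admissibility.** By Lemma 4, changing the levels inside the blocks by at most $\eta+\eta_0$ makes $f(y+z)$ a circulation inside each block. The heavy arcs then carry at least $e^{\theta-2T-1}$. The arcs between blocks create a total imbalance of at most
$$2Me^{\theta-W+2qT}\le qe^{\theta-G-qT}\le\eta_0e^{\theta-2T-1}.$$

In each block $B$, let $r_B$ maximize $y^*-y$. Send flow along heavy paths so that all the imbalance of $B$ sits at $r_B$. This changes the levels by at most a further $\eta_0$.

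The resulting flow $\hat f$ has $\partial\hat f(r_B)=1-e^{z_B-T}$ and is conserved elsewhere. By (11), its imbalance is at most $2p\le e^G$. So $y+z-G\mathbf 1$ is $(\eta+2\eta_0)$-admissible, and $y''$ is $(\eta+3\eta_0)$-admissible.

**The lag.** Let $\hat y$ solve the original network with its constants changed as in the construction of $\hat f$. Then $\|\hat y-y^*\|\le1$. Apply Lemma 2 to the circulation of $\hat y$, with $h=y+z-\hat y$. It gives $\sum_v\partial\hat f(v)e^{-h_v/2}\le0$, that is,
$$\sum_Be^{(\hat y-y-z)_{r_B}/2}\le\sum_Be^{(\hat y-y)_{r_B}/2}\,e^{z_B/2-T}\le q\,e^{(D(y)+1)/2}\sqrt{qe^{-T}}.$$
By the choice of $r_B$, we get $D(y+z)\le D(y)-T+3\ln q+2$. After subtracting $G\mathbf 1$ and rounding, $D(y'')\le D(y)-T+2G$.

**Computing $z$.** Below, an *exponential* quantity is one bounded by $2^{\mathrm{poly}(q,k)}$. Use the variables $s_B=e^{z_B/2}$ on the box $\mathcal Q=[4^{-T},4^T]^p$, and let
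$$F_B(s)=\frac{\partial\bar f(B)}{s_B}-\frac1{s_B}+e^{-T}s_B ,$$
where $\bar f$ is evaluated at $s$. By (11), the vector we seek is a zero $s^\circ\in[e^{-T},e^T]^p$ of $F$.

For two points $s$ and $s'$, the first term of $F$ contributes to $(F(s)-F(s'))\cdot(s-s')$ exactly the quantity $\mathcal E$ of Lemma 2 for their two flows. The second term is increasing in $s_B$. Hence, with $\mu=e^{-T}$,
$$(F(s)-F(s'))\cdot(s-s')\ge\mu\|s-s'\|_2^2 .\tag{12}$$

All constants of the auxiliary network are at most $qW$. So $F$ has an exponential Lipschitz constant $\Lambda$ on $\mathcal Q$. It can be evaluated there in polynomial time to any inverse exponential absolute error, dropping the arcs whose constants are too negative to matter. It suffices to find $s^\circ$ to within an inverse exponential distance $\zeta$.

Run the central-cut ellipsoid method. At a query point outside $\mathcal Q$, cut with a facet of $\mathcal Q$. At a point $s\in\mathcal Q$, compute an approximation $\hat F$ of $F(s)$ with Euclidean error at most $\mu\zeta/4$.

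If $\|\hat F\|_2\le\mu\zeta/2$, stop. Then $\|s-s^\circ\|_2\le\zeta$ by (12).

Otherwise $\|s-s^\circ\|_2\ge\mu\zeta/(4\Lambda)$, and (12) gives
$$F(s)\cdot(s-s^\circ)\ge\mu\Big(\frac{\mu\zeta}{4\Lambda}\Big)^2 .$$
Take the evaluation error to be a sufficiently small inverse exponential quantity. Then $\hat F$ separates $s$ from a fixed ball in $\mathcal Q$, centered at $s^\circ$, whose radius is inverse exponential.

If the method is given such cuts for ever, it encloses this ball in an ellipsoid of any prescribed volume $\omega$, using a number of bit operations polynomial in the data and $\log(1/\omega)$ [13, Theorem 3.2.1]. This is impossible when $\omega$ is smaller than the volume of the ball. The method therefore stops in polynomial time. ∎
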